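# Settling the Sample Complexity of Critic-Actor Learning: The Mixing Time Is in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-actor algorithms with a linear critic are judged by two errors: the distance of the critic from its temporal difference fixed point, and the size of the actor's mean update. Recent work aims to bring both squared errors below $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-2})$ samples, with no floor due to function approximation. We determine the minimax sample complexity of this task. Consider average reward MDPs with action set $A$ and mixing rate $k$, log-linear policies on a box, and a critic with uniform approximation error $\zeta\le1$. When the dimensions and condition numbers are polylogarithmic in $1/\epsilon$, the number of samples needed is

$$\epsilon^{-1+o(1)}\max\{1,\zeta^2/\epsilon\}^{\kappa},\qquad \kappa=\frac{\ln|A|}{2\ln(1/k)}.$$

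The mixing time therefore multiplies the exponent. For a critic of constant accuracy, $\tilde{\mathcal O}(\epsilon^{-2})$ is attainable exactly when $|A|k^2\le1$. The lower bound holds for all adaptive algorithms, and the upper bound uses only uniformly random actions. The same rate holds for constrained MDPs.

| Reference | Algorithm | Error that remains | Sample complexity |
|---|---|---|---|
| Wu et al. (2020) | Two-timescale AC | approximation term | $\tilde{\mathcal O}(\epsilon^{-2.5})$ |
| Chen and Zhao (2023) | Single-timescale AC | approximation term | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Panda and Bhatnagar (2025b) | Two-timescale CA | mixing term, dropped in the proof | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| **Theorem 1** | Batch CA | none | $\tilde{\mathcal O}(\epsilon^{-1}(\zeta^2/\epsilon)^{\kappa})$ |
| **Theorem 2** | Every algorithm | none | at least $\epsilon^{-1}(\zeta^2/\epsilon)^{\kappa-o(1)}$ |

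*Table 1: Results for average reward and Markovian sampling. The first two rows measure the actor by the policy gradient, and the others by its mean update. The last two rows take $\zeta^2\ge\epsilon$.*

## 1 Introduction

An actor-critic (AC) algorithm maintains a policy together with an estimate of its value function. In the classical form the critic learns faster than the actor (Konda and Borkar 1999). Bhatnagar, Borkar and Guin (2023) reversed this order and called the result a critic-actor (CA) algorithm. The two schemes have the same rest points, at which the critic solves its temporal difference (TD) equation and the actor's mean update vanishes. We call such a point an *equilibrium*.

With a linear critic, finite-time bounds for AC hold up to an additive term that depends on the approximation error (Wu et al. 2020; Chen and Zhao 2023). This is natural when the target is a stationary point of the average reward, because an inexact critic biases the gradient. It does not show that the algorithm's own equilibria are out of reach.

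Panda and Bhatnagar (2025a, 2025b) take the equilibria as the target, and their CA bounds have no approximation term. The second paper separates the step sizes by a factor $\sqrt{\ln n}$ and reports a sample complexity of $\tilde{\mathcal O}(\epsilon^{-2})$, with and without constraints. Its proofs produce a further term $\mathcal O(b^2)$, where $b$ is the constant in the mixing assumption, and then set this term aside. The term does not decay with time. The number of samples needed to reach an equilibrium is therefore still unknown.

We determine this number and find that mixing controls it. A critic of accuracy $\zeta$ biases the gradient by $\mathcal O(\zeta)$, so the natural floor for the squared error is $\zeta^2$. We show that going below this floor by a factor $F$ multiplies the parametric cost $1/\epsilon$ by $F^{\kappa}$. With two actions and a critic of constant accuracy, the sample complexity is about $\epsilon^{-4.3}$ for $k=0.9$ and about $\epsilon^{-35}$ for $k=0.99$.

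**Main Contributions:**

(*a*) We give an algorithm that finds an $\epsilon$-equilibrium from a single trajectory of length $\tilde{\mathcal O}(\epsilon^{-1-\kappa})$, for any smooth policy class and any number of states. For log-linear policies the bound improves to $\tilde{\mathcal O}(\epsilon^{-1}\max\{1,\zeta^2/\epsilon\}^\kappa)$.

(*b*) We prove a matching lower bound for every $|A|\ge2$, every $k\in(0,1)$ and every level of approximation error. It uses softmax policies on a box, where an equilibrium always exists.

(*c*) For an unprojected actor, we show that approximate equilibria need not exist, so the mixing term above cannot be removed. When an equilibrium is promised to exist, the optimal exponent is again $1+\kappa$.

(*d*) We obtain the same rate for constrained MDPs.

Our results concern samples. The algorithm in (*a*) ends with an exhaustive search, and we do not claim that it is computationally efficient.

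## 2 Other Related Work

The closest rate we know of is due to Hu and Wager (2023). They evaluate one given policy in a partially observed MDP from data collected by another policy. They show that importance weighting over a truncated history is minimax optimal, and with uniform logging their rate corresponds to $\epsilon^{-1-\kappa}$. Their lower bound needs a passive learner, since a learner who may run the target policy can evaluate it at the parametric rate. Our learner chooses its actions freely and may return any equilibrium.

Our upper bound combines their weights with least-squares TD (Bradtke and Barto 1996). Correcting truncated weights with a value model appears in Thomas and Brunskill (2016). Reusing random trajectories for a whole policy class goes back to Kearns, Mansour and Ng (1999). The additional step here is to show that a critic which is accurate for the value function also removes most of the bias from the estimate of the actor's update.

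De Farias and Van Roy (2000) used Brouwer's theorem to prove that TD control methods have fixed points. Gözel (2026) analyzes an example in which an aliased critic moves the actor away from the best policy. Du et al. (2020) give exponential lower bounds for finding near-optimal policies with misspecified features.

Our lower bound borrows three ideas. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis (1989), and Babichenko (2016) treats randomized queries. Routing the path through an error-correcting code follows Rubinstein (2016); see also Göös and Rubinstein (2018). Concealing a latent state behind random labels is used by Sekhari et al. (2021) and Jia et al. (2023). To get the exact exponent, we need a path with $|A|^{(1-o(1))H}$ vertices that the environment can decode from only $H$ actions.

## 3 The Framework and Algorithm

We consider an MDP with finite state space $S$, finite action space $A$ and transition probabilities $p$. Rewards lie in $[-1,1]$ and have conditional mean $r(s,a)$. Policies $\pi_\theta$ are indexed by $\theta\in\mathbb R^d$, and $\Psi_{sa}=\nabla\log\pi_\theta(a|s)$. The policy class is *log-linear* if $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$ with $\|\phi(s,a)\|\le1$. State $s$ has a critic feature vector $f_s\in\mathbb R^{d_1}$.

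A *learner* knows $S$, $A$, the features, the policy class and the constants in our assumptions. It does not know $p$ or $r$. It observes one trajectory of $T$ steps, choosing actions by any randomized history-dependent rule, and then returns a pair $(\theta,v)$.

### 3.1 The Unconstrained MDP Setting

Let $P_\theta$, $\mu_\theta$ and $V^\theta$ be the transition matrix, stationary distribution and differential value function of $\pi_\theta$. Write $\mathbb E_\theta$ for expectation over a stationary transition $(s,a,r,s')$. Define

$$L(\theta)=\mathbb E_\theta[r],\qquad \bar{\mathbf A}=\mathbb E_\theta[f_s(f_{s'}-f_s)^\top],\qquad \bar{\mathbf b}=\mathbb E_\theta[(r-L(\theta))f_s].$$

The TD fixed point is $v^*(\theta)=-\bar{\mathbf A}^{-1}\bar{\mathbf b}$. The mean update of the actor is

$$M(\theta,v)=\mathbb E_\theta\big[(r-L(\theta)+(f_{s'}-f_s)^\top v)\Psi_{sa}\big]=\mathbb E_\theta\big[(r+f_{s'}^\top v)\Psi_{sa}\big].$$

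The two errors studied by Panda and Bhatnagar add up to

$$\mathcal E(\theta,v)=\|v-v^*(\theta)\|^2+\|M(\theta,v)\|^2 .$$

On all of $\mathbb R^d$ this criterion can be degenerate. For tabular softmax policies, $M$ vanishes as the policy becomes deterministic, whatever the MDP. For other classes $\mathcal E$ can be bounded away from zero (Theorem 3).

Our main criterion therefore keeps the actor in a compact set, as in Konda and Borkar (1999) and Bhatnagar et al. (2009). Let $\Theta=[-R,R]^d$ with $R\ge1$, and let $\Gamma$ be the projection onto $\Theta$. For $\theta\in\Theta$ put

$$\mathcal E_\Theta(\theta,v)=\|v-v^*(\theta)\|^2+\|\Gamma(\theta+M(\theta,v))-\theta\|^2 .$$

A pair with $\mathcal E_\Theta\le\epsilon$ is an *$\epsilon$-equilibrium*. Under the assumptions of Section 4, the map $\theta\mapsto\Gamma(\theta+M(\theta,v^*(\theta)))$ is continuous. An exact equilibrium then exists by Brouwer's theorem.

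To state the algorithm, attach to each transition the vectors $\xi=(1,f_s)$ and $\chi=(1,f_s-f_{s'})$.

> **Algorithm 1: Batch critic-actor**
>
> **Input:** integers $H,n$ and a finite grid $\mathcal G\subset\Theta$.
>
> 1. Play uniformly random actions for $n$ consecutive blocks of $H+1$ steps. Let $O_j$ be the last transition of block $j$.
> 2. For each $\theta\in\mathcal G$:
>    - Let $W_j$ be the product of $|A|\pi_\theta(a|s)$ over the steps of block $j$. For a function $h$ of a transition, let $\hat{\mathbb E}[h]=\frac1n\sum_jW_jh(O_j)$.
>    - Let $\hat K=\hat{\mathbb E}[\xi\chi^\top]$ and $\hat w[h]=\hat K^{-1}\hat{\mathbb E}[\xi h]$. Discard $\theta$ if $\hat K$ is singular.
>    - Critic: set $(\hat L,\hat v)=\hat w[r]$.
>    - Actor: let $\hat M_i$ be the first coordinate of $\hat w[(r+f_{s'}^\top\hat v)\Psi_{sa,i}]$, for $i=1,\dots,d$.
> 3. Return the $\theta$ that minimizes $\|\Gamma(\theta+\hat M)-\theta\|$, together with its $\hat v$.

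### 3.2 The Constrained MDP Setting

Suppose there are also $J$ cost signals in $[-1,1]$, with long-run averages $G(\theta)\in\mathbb R^J$ and thresholds $\alpha\in\mathbb R^J$. For multipliers $\gamma\in[0,\gamma_{\max}]^J$, the relaxed reward is the reward minus the $\gamma$-weighted excess costs. The constrained error of $(\theta,v,\gamma)$ is $\mathcal E_\Theta$ for the relaxed reward, plus $\|\hat\Gamma(\gamma+G(\theta)-\alpha)-\gamma\|^2$. Here $\hat\Gamma$ projects onto $[0,\gamma_{\max}]^J$.

## 4 Finite-Time Analysis

We state the assumptions and results here. All proofs are in the appendix.

**Assumption 1.** $\|f_s\|\le1$ for all $s$.

**Assumption 2.** There is $\lambda\in(0,1]$ with $x^\top\bar{\mathbf A}x\le-\lambda\|x\|^2$ for all $x$ and $\theta$.

**Assumption 3 (Uniform ergodicity).** There are $b>1$ and $k\in(0,1)$ with $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le bk^t$ for all $t,s,\theta$.

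**Assumption 4.** There is $B\ge1$ such that each $\Psi_{sa}$ has norm at most $B$ and is $B$-Lipschitz in $\theta$.

Log-linear classes satisfy Assumption 4 with $B=2$. These four conditions correspond to Assumptions 1–3 and 4(a)–(c) of Panda and Bhatnagar (2025b). We omit their part 4(d), which requires a rank-one matrix to be positive definite and so cannot hold when $d\ge2$. The next assumption is used only where stated.

**Assumption 5 (Critic accuracy $\zeta$).** $|V^\theta(s)-f_s^\top v^*(\theta)|\le\zeta$ for all $s$ and all $\theta\in\Theta$.

Throughout, $\kappa=\ln|A|/(2\ln(1/k))$.

### 4.1 Finite-Time Results for Algorithm 1

For $\epsilon,\delta\in(0,1/2)$ let

$$D=d+d_1+R+B+b+\tfrac1\lambda+\tfrac1{1-k}+\ln\tfrac1{\epsilon\delta}.$$

**Theorem 1 (Upper bound).** *Let Assumptions 1–4 hold. If the policy class is log-linear and Assumption 5 holds with some $\zeta\in[\sqrt\epsilon,1]$, use that $\zeta$ below. Otherwise put $\zeta=1$. With suitable inputs, Algorithm 1 uses*

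$$T\le|A|^2D^{\mathcal O(1+\kappa)}\;\frac1\epsilon\Big(\frac{\zeta^2}\epsilon\Big)^{\kappa}$$

*samples, and with probability at least $1-\delta$ the following hold.*

*(a) The output is an $\epsilon$-equilibrium.*

*(b) If $\mathcal E$ has a zero with $\theta\in\Theta$, then the grid point that minimizes $\|\hat M\|$, together with its $\hat v$, has $\mathcal E\le\epsilon$.*

*(c) The grid point that maximizes $\hat L$ has average reward at least $\max_\Theta L-\sqrt\epsilon$.*

The constant in the exponent of $D$ is absolute, and the bound does not depend on $|S|$.

### 4.2 Lower Bounds for All Algorithms

From now on, fix $|A|\ge2$, $b>1$ and $k\in(0,1)$. In each family of MDPs below, all members share the state space, the features and the policy class.

**Theorem 2 (Lower bound).** *For every $\iota>0$ there is $F_0$ with the following property. Let $\zeta\le1$ and $F=\zeta^2/\epsilon\ge F_0$. There is a family of MDPs with a log-linear policy class that satisfies Assumptions 1–5, with*

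$$d,\ d_1,\ 1/\lambda=\mathcal O(\ln^3F),\qquad R=\mathcal O(\ln\ln F).$$

*Any learner that returns an $\epsilon$-equilibrium with probability at least $2/3$ on every member needs $T\ge\epsilon^{-1}F^{\kappa-\iota}$.*

**Theorem 3 (Unprojected actor).** *For the same range of parameters, there is a policy class with $B=2$ for which the following hold, with Assumptions 1–5 and the same bounds on $d,d_1,1/\lambda,R$.*

*(a) There is an MDP with $\mathcal E(\theta,v)>\epsilon$ for all $\theta\in\mathbb R^d$ and all $v$.*

*(b) There is a family of MDPs, each having a zero of $\mathcal E$ with $\theta\in\Theta$, such that attaining $\mathcal E\le\epsilon$ with probability at least $2/3$ on every member needs $T\ge\epsilon^{-1}F^{\kappa-\iota}$.*

By part (a), the actor and critic errors in Theorems 2 and 3 of Panda and Bhatnagar (2025b) cannot both tend to zero under Assumptions 1–4 alone. For $\zeta=1$, part (b) matches Theorem 1(b).

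Both lower bounds also apply to expected errors averaged over iterations. If such an average is at most $\epsilon/3$, then a random iterate has error at most $\epsilon$ with probability at least $2/3$.

### 4.3 The Minimax Rate

Consider all log-linear instances that satisfy Assumptions 1–5 with $d,d_1,R,1/\lambda\le\ln^4(1/\epsilon)$. Let $T^*(\epsilon,\zeta)$ be the least $T$ for which some learner finds an $\epsilon$-equilibrium with probability at least $2/3$ on all of them.

**Theorem 4 (Exact exponent).** *As $\epsilon\to0$, uniformly in $\zeta\in[0,1]$,*

$$T^*(\epsilon,\zeta)=\epsilon^{-1+o(1)}\max\{1,\zeta^2/\epsilon\}^\kappa .$$

*The same holds for the constrained error, when $J$ and $\gamma_{\max}$ are fixed and Assumption 5 holds for the reward and for each cost.*

For constant $\zeta>0$ the exponent is $1+\kappa$, which is at most $2$ exactly when $|A|k^2\le1$. If $|A|k^2>1$, no choice of learning rates, timescales or natural gradients gives $\tilde{\mathcal O}(\epsilon^{-2})$ with constants polynomial in $d,d_1,R,1/\lambda$.

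By Theorem 1(c), the same number of samples finds a $\sqrt\epsilon$-optimal policy in the class. In the worst case, then, reaching an equilibrium costs at least as many samples as global policy search, up to a factor $\epsilon^{o(1)}$.

## 5 Conclusions

We determined how many samples are needed to reach an equilibrium of an actor and a linear critic. The cost is parametric down to the approximation floor. Below the floor it grows with an additional exponent equal to half the mixing time $1/\ln(1/k)$ times $\ln|A|$, and adaptive sampling does not lower this exponent.

In our hard instances all policies have the same average reward, so the difficulty comes entirely from the critic. These instances have polylogarithmically growing dimension, and we measure the approximation error in the supremum norm. The exact dependence on the mean-square approximation error is not determined here.

## References

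Babichenko, Y. 2016. Query complexity of approximate Nash equilibria. *J. ACM* 63(4).

Bhatnagar, S.; Borkar, V. S.; and Guin, S. 2023. Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters* 7.

Bhatnagar, S.; Sutton, R. S.; Ghavamzadeh, M.; and Lee, M. 2009. Natural actor-critic algorithms. *Automatica* 45(11).

Bradtke, S. J.; and Barto, A. G. 1996. Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.

Chen, X.; and Zhao, L. 2023. Finite-time analysis of single-timescale actor-critic. *NeurIPS*.

de Farias, D. P.; and Van Roy, B. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.* 105(3).

Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Freedman, D. A. 1975. On tail probabilities for martingales. *Ann. Probab.* 3(1).

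Göös, M.; and Rubinstein, A. 2018. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*.

Gözel, I. 2026. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228.

Hirsch, M. D.; Papadimitriou, C. H.; and Vavasis, S. A. 1989. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5(4).

Hu, Y.; and Wager, S. 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51(4).

Jia, Z.; Li, G.; Rakhlin, A.; Sekhari, A.; and Srebro, N. 2023. When is agnostic reinforcement learning statistically tractable? *NeurIPS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 1999. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.

Konda, V. R.; and Borkar, V. S. 1999. Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.* 38.

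Panda, P.; and Bhatnagar, S. 2025a. Two-timescale critic-actor for average reward MDPs with function approximation. *AAAI*.

Panda, P.; and Bhatnagar, S. 2025b. Improving sample complexity of critic-actor algorithms. arXiv:2510.04189.

Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.

Sekhari, A.; Dann, C.; Mohri, M.; Mansour, Y.; and Sridharan, K. 2021. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.

Thomas, P.; and Brunskill, E. 2016. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.

Wu, Y.; Zhang, W.; Xu, P.; and Gu, Q. 2020. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*.

## Appendix

### A.1 Proof Sketch

**Upper bound.** Reweighting the last $H$ actions costs a factor $|A|^H$ in variance and leaves a bias of order $k^H$. The least-squares step multiplies this bias by the Bellman residual, which has order $\zeta$. The corresponding residual for the actor's update is the derivative of the Bellman residual in $\theta$, and analyticity makes it almost as small. We then choose $H$ so that $\zeta k^H\approx\sqrt\epsilon$.

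**Lower bound.** The environment stores the last $H$ actions in a hidden memory, which is erased with probability $1-k$ at each step. Through the critic, it returns a chosen function of that memory to the actor, with strength about $\zeta k^H$. We choose a function that moves the policy along a hidden path through almost $|A|^H$ codewords. All equilibria lie near the end of the path. To locate the end, the learner must examine a constant fraction of the links, at a cost of about $(\zeta k^H)^{-2}\approx1/\epsilon$ samples each.

### A.2 Finite-Time Analysis of Algorithm 1

Here $X\lesssim X'$ means $X\le D^cX'$ for an absolute constant $c$. Conditional expectations given $s$ take $a\sim\pi_\theta(\cdot|s)$.

Since $\mathbb E_\theta[f_s-f_{s'}]=0$, Assumption 2 gives

$$K:=\mathbb E_\theta[\xi\chi^\top]=\begin{pmatrix}1&0\\ \mathbb E_\theta f_s&-\bar{\mathbf A}\end{pmatrix},\qquad\|K^{-1}\|\le3/\lambda .$$

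Let $w[h]=K^{-1}\mathbb E_\theta[\xi h]$. Its first coordinate is $\mathbb E_\theta h$, and $w[r]=(L(\theta),v^*(\theta))$. Define

$$h_0=r,\qquad h_i=(r+f_{s'}^\top v^*(\theta))\Psi_{sa,i}\quad(1\le i\le d),$$

$$\bar e(\theta)=\max_{0\le i\le d}\ \inf_w\ \max_s\big|\mathbb E[h_i-\chi^\top w\mid s]\big| .$$

Taking $w=0$ shows that $\bar e(\theta)\lesssim1$.

The matrix $Y=\sum_{t\ge0}(P_\theta^t-\mathbf 1\mu_\theta)$ has absolute row sums at most $2b/(1-k)$, and $(I-P_\theta)Y=I-\mathbf 1\mu_\theta$. Hence

$$\mu_{\theta'}-\mu_\theta=\mu_{\theta'}(P_{\theta'}-P_\theta)Y.\tag{1}$$

Together with Assumptions 2 and 4, this shows that $L(\theta)$, $v^*(\theta)$ and $M(\theta,v^*(\theta))$ have Lipschitz constants $\lesssim1$.

**Lemma 1.** *There is an absolute constant $c_1$ such that the following holds. Fix $\theta$ and $u\ge1$. Let $\Lambda=|A|^{H+1}$ and $\varrho=3\sqrt{\Lambda u/n}$, and suppose $\varrho+k^H\le D^{-c_1}$. With probability at least $1-D^{c_1}e^{-u}$, the matrix $\hat K$ is invertible and*

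$$|\hat L-L(\theta)|+\|\hat v-v^*(\theta)\|+\|\hat M-M(\theta,v^*(\theta))\|\lesssim\varrho+k^H\bar e(\theta).$$

*Proof.* Condition on the history up to the first state $s_0$ of block $j$. Then $W_jh(O_j)$ has mean $\sum_sP_\theta^H(s_0,s)\mathbb E[h|s]$. Also $0\le W_j\le\Lambda$ and $\mathbb EW_j=1$, so $\mathbb EW_j^2\le\Lambda$.

We use the inequality of Freedman (1975). If a martingale starts at zero and has increments bounded by $C$ and total conditional variance at most $V$, then its absolute value exceeds $\sqrt{2Vu}+2Cu/3$ with probability at most $2e^{-u}$. So for each fixed $h$, with probability at least $1-2e^{-u}$,

$$|\hat{\mathbb E}h-\mathbb E_\theta h|\le\varrho\|h\|_\infty+2bk^H\max_s|\mathbb E[h|s]|.\tag{2}$$

Apply (2) to the entries of $\xi\chi^\top$ and of $\xi(h_i-\chi^\top w[h_i])$ for $0\le i\le d$. The number of these functions and their suprema are $\lesssim1$. For large $c_1$, the first group gives $\|\hat K-K\|\le\lambda/6$. Thus $\|\hat K^{-1}\|\le6/\lambda$ and $\hat{\mathbb E}[1]\le2$.

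For any $w$ we have $w[h_i]-w=K^{-1}\mathbb E_\theta\big[\xi\,\mathbb E[h_i-\chi^\top w|s]\big]$, because $\xi$ depends only on $s$. Since $\|\xi\|\|\chi\|\le\sqrt{10}$, it follows that

$$\max_s\big|\mathbb E[h_i-\chi^\top w[h_i]\mid s]\big|\le(1+3\sqrt{10}/\lambda)\,\bar e(\theta).$$

Next,

$$\hat w[h_i]-w[h_i]=\hat K^{-1}\hat{\mathbb E}\big[\xi(h_i-\chi^\top w[h_i])\big],$$

and the function in brackets has mean zero under $\mathbb E_\theta$. So (2) gives $\|\hat w[h_i]-w[h_i]\|\lesssim\varrho+k^H\bar e(\theta)$.

Finally, replacing $v^*$ by $\hat v$ in $h_i$ changes $\hat w[h_i]$ by at most $\|\hat K^{-1}\|\,\hat{\mathbb E}[1]\sqrt2B\|\hat v-v^*\|$. The case $i=0$ bounds this term. ∎

**Lemma 2.** *If the class is log-linear and Assumption 5 holds with $\zeta\in[\sqrt\epsilon,1]$, then $\bar e(\theta)\lesssim\zeta$ on $\Theta$.*

*Proof.* Write $w(\theta)=(L(\theta),v^*(\theta))$ and $\Delta_\theta(s)=\mathbb E[r-\chi^\top w(\theta)|s]$. The Poisson equation gives $\Delta_\theta=(P_\theta-I)(f^\top v^*(\theta)-V^\theta)$. Hence $|\Delta_\theta(s)|\le2\zeta$ on $\Theta$, which handles $h_0$.

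Differentiating, and using $\mathbb E[\Psi_{sa}|s]=0$, gives

$$\partial_i\Delta_\theta(s)=\mathbb E[h_i-\chi^\top\partial_iw(\theta)\mid s].$$

It remains to bound this derivative.

Fix $\theta\in\Theta$, $i$ and $s$. Let $z_0=c_0\lambda(1-k)/b$, where $c_0>0$ is a small absolute constant. For complex $|z|\le z_0$, the function

$$\pi_z(a|\cdot)=\frac{\pi_\theta(a|\cdot)\,e^{z\phi_i(\cdot,a)}}{\sum_{a'}\pi_\theta(a'|\cdot)\,e^{z\phi_i(\cdot,a')}}$$

is analytic and satisfies $|\pi_z-\pi_\theta|\le8|z|\pi_\theta$. Let $P_z$ be the corresponding transition matrix. Then $(P_z-P_\theta)Y$ has absolute row sums at most $16c_0\lambda$.

It follows that $\mu_z=\mu_\theta(I-(P_z-P_\theta)Y)^{-1}$ is analytic and within $32c_0\lambda$ of $\mu_\theta$ in $\ell_1$. By (1), it equals $\mu_{\theta+ze_i}$ for real $z$. The matrix $K$ formed from $\mu_z$ and $\pi_z$ stays within $\lambda/6$ of its value at $z=0$. Therefore $z\mapsto\Delta_{\theta+ze_i}(s)$ extends analytically to $|z|\le z_0$, with modulus at most $C/\lambda$ for an absolute $C\ge2$.

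Let $m=\lceil\log_2(C/(\lambda\zeta))\rceil\lesssim1$. By Cauchy's estimates, the Taylor polynomial of degree $m$ approximates this function to within $\zeta$ on $|z|\le z_0/2$. At least one of the intervals $[0,z_0/2]$ and $[-z_0/2,0]$ keeps $\theta+ze_i$ in $\Theta$. On that interval the polynomial is bounded by $3\zeta$.

Markov's inequality for polynomials states that a polynomial of degree $m$, bounded by $1$ on an interval of length $l$, has derivative at most $2m^2/l$ in absolute value there. Hence $|\partial_i\Delta_\theta(s)|\le12m^2\zeta/z_0\lesssim\zeta$. ∎

**Proof of Theorem 1.** In both cases of the theorem, $\bar e\lesssim\zeta$ on $\Theta$. For a large absolute constant $c$, take a regular grid with covering radius at most $D^{-c}\sqrt\epsilon$, and let

$$H=\Big\lceil\frac{\ln(D^c\zeta/\sqrt\epsilon)}{\ln(1/k)}\Big\rceil,\qquad n=\lceil D^{3c}\Lambda/\epsilon\rceil,\qquad u=\ln(D^{c_1}|\mathcal G|/\delta)=\mathcal O(cD^2).$$

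Then $\varrho$ and $k^H\zeta$ are at most $D^{-c}\sqrt\epsilon$, and $k^H\le D^{-c}$. By Lemma 1 and a union bound, with probability at least $1-\delta$ all estimates at all grid points are accurate to $D^{\mathcal O(1)-c}\sqrt\epsilon$.

Some grid point lies within $D^{-c}\sqrt\epsilon$ of an exact equilibrium. The projection $\Gamma$ is nonexpansive and $M(\theta,v^*(\theta))$ is Lipschitz. So the returned point satisfies

$$\|\Gamma(\theta+M(\theta,v^*(\theta)))-\theta\|\le D^{\mathcal O(1)-c}\sqrt\epsilon .$$

As $M$ is $B$-Lipschitz in $v$, part (a) follows for large $c$. Parts (b) and (c) follow in the same way, using a zero of $\mathcal E$ or a maximizer of $L$ in place of the equilibrium.

Finally, $H\lesssim1$ and $\Lambda\le|A|^2D^{2c\kappa}(\zeta^2/\epsilon)^\kappa$. This gives the stated bound on $T=n(H+1)$. ∎

### A.3 MDPs with a Hidden Memory

In the rest of the appendix $H$ is large, and $o(1)$ refers to $H\to\infty$. Let $C$ be a set of *contexts*, of size $H^3$ for Theorem 2 and $H^3+2$ for Theorem 3. Put

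$$Z=C\times A,\qquad d_1=|Z|,\qquad q=d_1^{-4},\qquad\beta=\tfrac\zeta2\,q\,(1-q)^Hk^H .$$

We take $H$ to be the largest integer with $\sqrt\epsilon\le\frac\zeta4k^Hd_1^{-13}$. Then $H\to\infty$ as $F=\zeta^2/\epsilon\to\infty$, and

$$\sqrt\epsilon\le\beta d_1^{-9},\qquad\zeta^2k^{2H}\le\epsilon H^{\mathcal O(1)},\qquad k^{-2H}=F^{1+o(1)}.\tag{3}$$

A *rule* is a function $g:Z^H\to[-1,1]^Z$. Each rule defines an MDP as follows.

**States.** A state consists of a context $c\in C$, a mode (*echo*, *test* or *idle*), an index $z\in Z$, a sign $\sigma=\pm1$ and a memory $\omega$. The memory is a list of at most $H$ elements of $Z$. The feature vector is $f_s=\sigma e_z$. The initial mode is idle and the initial memory is empty.

**Transitions.** After action $a$, the following are drawn independently.

- The new context is uniform on $C$.
- The new mode is echo or test with probability $q$ each, and idle otherwise.
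- The new index and sign are uniform. If the new mode is echo, they are overwritten by $(c,a)$ and $+1$.
- An *erasure* occurs with probability $1-k$.

If an erasure occurs or the current mode is test, the new memory is empty. Otherwise $(c,a)$ is appended to the memory and the last $H$ entries are kept.

**Rewards.** The reward is $\pm1$. Its mean is $\frac\zeta2\sigma g_z(\omega)$ if the mode is test and $\omega$ has length $H$, and is zero otherwise.

**Labels.** Given a sample budget $T_0$, we replace the memory component of the state by a label. A map $\psi$ sends labels to memories, and each memory has exactly $\lceil100(T_0+1)^2\rceil$ labels. At every step, including the first, the label is drawn uniformly from those of the current memory. The result is a fully observed MDP indexed by $(g,\psi)$. Its state space and features do not depend on $(g,\psi)$.

All our policies depend on the state only through the context. Let $\nu_\theta(c,a)=\pi_\theta(a|c)/|C|$, and let $\bar g(\theta)$ be the mean of $g(\omega)$ under $\omega\sim\nu_\theta^{\otimes H}$.

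**Lemma 3.** *For large $H$, Assumptions 1, 2, 3 and 5 hold with $\lambda=1/(2d_1)$. The functions $v^*$ and $M$ do not depend on $\psi$, and*

$$\|v^*(\theta)-\beta\bar g(\theta)\|\le6d_1^{-3}\beta\|\bar g(\theta)\|,\qquad M(\theta,v)=q\sum_{z\in Z}v_z\nabla\nu_\theta(z).\tag{4}$$

*Proof.* Couple two copies of the chain by using the same fresh draws. From time 1 on they have the same contexts and modes, so we can give them the same actions. Their features agree from time 2 on, and also at time 1 unless the mode is echo. Their memories and labels agree from the first erasure on. So the copies differ with probability at most $k+q\le bk$ at time 1, and at most $k^t$ at time $t\ge2$. This proves Assumption 3.

In stationarity the pairs $(c,a)$ are i.i.d. with law $\nu_\theta$ and are independent of the modes and erasures. A test with full memory has probability $q(1-q)^Hk^H$. Given this event, $\omega\sim\nu_\theta^{\otimes H}$, and $(z,\sigma)$ is uniform and independent of $\omega$. Thus $L(\theta)=0$ and $\bar{\mathbf b}=\beta\bar g/d_1$.

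Consecutive feature vectors are independent and have mean $q\nu_\theta$. Therefore

$$-d_1\bar{\mathbf A}=(1-q)I+qd_1\operatorname{diag}(\nu_\theta)-q^2d_1\nu_\theta\nu_\theta^\top .$$

This matrix is within $3d_1^{-3}$ of $I$ in norm. That gives Assumption 2 and the first part of (4).

The mean reward does not depend on the action, and $\mathbb E[f_{s'}|s,a]=qe_{(c,a)}$. That gives the second part of (4).

By sign symmetry, the mean reward at every future step is zero. Hence $V^\theta(s)$ is the mean reward at $s$, and $|V^\theta(s)-f_s^\top v^*|\le\zeta/2+2\beta\sqrt{d_1}\le\zeta$. ∎

Call a time $t\ge H$ a *query* if its mode is test and the previous $H$ modes are not. Its *word* is the list of the previous $H$ context-action pairs. The learner can see both.

**Lemma 4.** *Fix a learner that takes $T\le T_0$ steps. For each rule $g$ there is a law $\mathbb P_g$ of its observations and output such that the following hold.*

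*(a) $\mathbb P_g$ is within $0.01$ in total variation of the true law, averaged over a uniformly random $\psi$.*

*(b) For any two rules $g,g'$,*

$$d_{TV}(\mathbb P_g,\mathbb P_{g'})^2\le\zeta^2k^{2H}\,\mathbb E_g\big[\#\{\text{queries whose word }\omega\text{ has }g(\omega)\ne g'(\omega)\}\big].$$

*Proof.* Let $\mathbb P_g$ be the law when $\psi$ is uniformly random and labels are drawn without replacement. In the true experiment a label repeats with probability at most $0.01$, which gives (a).

Under $\mathbb P_g$, given the past labels and memories, $\psi$ is uniform over the maps consistent with them. By symmetry, the next label is uniform over all unused labels, whatever the next memory is. So the labels carry no information.

The conditional laws of contexts, modes and features do not depend on $g$. Outside queries the rewards are fair coins. At a query, the memory is full exactly when the last $H$ transitions had no erasure, and it then equals the query's word. These $H$ erasure variables have affected no earlier observation, because no test occurred in that interval. So given the observed history, the reward at a query with word $\omega$ has mean $\frac\zeta2k^H\sigma g_z(\omega)$.

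Two $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$ have relative entropy at most $(m-m')^2/(1-m'^2)\le2(m-m')^2$. Here $|m-m'|\le\zeta k^H$. The chain rule and Pinsker's inequality give (b). ∎

### A.4 A Path with No Fixed Point Except Its End

Fix $\rho\in(0,0.01]$, and let $\operatorname{ent}$ be the binary entropy in nats. Put

$$N=\big\lfloor\exp\big(H[(1-6\rho)\ln|A|-\operatorname{ent}(6\rho)-\rho]\big)\big\rfloor,\qquad T_0=\frac N{1000\,\zeta^2k^{2H}}.$$

By (3), if $\rho$ is small enough in terms of $\iota$ and $F$ is large, then

$$T_0\ge\epsilon^{-1}F^{\kappa-\iota}.\tag{5}$$

**The code.** Choose $N+1$ codewords in $A^{H^2}$ such that any two agree in a fraction $1/|A|\pm H^{-1/4}$ of the positions. Independent uniform codewords have this property with positive probability. Indeed, by Hoeffding's inequality each of the $e^{\mathcal O(H)}$ pairs fails with probability at most $2e^{-2H^{3/2}}$.

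**The path.** Let $C=\{0,\dots,H-1\}\times\{1,\dots,H^2\}$. Let $X=(x_0,\dots,x_N)$ be an ordering of the code, where $x_0$ is the same in all orderings. For $t\in\mathcal T=\{0,\frac1H,\frac2H,\dots,N\}$, define a deterministic policy by

$$y_t(i,j)=x_{\lfloor t+i/H\rfloor}(j),\qquad(i,j)\in C.$$

For policies on $C$, define the metric

$$\operatorname{dist}(\pi,\pi')=\frac1{(1-1/|A|)\,|C|}\sum_cd_{TV}(\pi(\cdot|c),\pi'(\cdot|c)),$$

and write $\ell_t(\pi)=\operatorname{dist}(\pi,y_t)$. Then $(1-1/|A|)\ell_t(\pi)$ is the probability that a pair $(c,a)$ sampled from $\pi$ has $a\ne y_t(c)$. In particular, $\ell_t$ is affine in $\pi$.

The policies $y_t$ and $y_{t'}$ use different codewords for exactly a fraction $\min\{|t-t'|,1\}$ of the indices $i$. So, uniformly in $t$ and $t'$,

$$\operatorname{dist}(y_t,y_{t'})=\min\{|t-t'|,1\}+o(1).\tag{6}$$

**The decoder.** Split a word $\omega\in Z^H$ into its first $H_1=H-\lceil\sqrt H\rceil$ pairs and the remaining pairs.

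1. Let $\hat t$ be the $t\in\mathcal T$ for which $y_t$ agrees with the most of the first $H_1$ pairs. Break ties by the lexicographic order of the policies $y_t\in A^C$.
2. For $t$ in $\mathcal I=\{t\in\mathcal T:|t-\hat t|\le1/2\}$, form the empirical estimate $\hat\ell_t$ of $\ell_t$ from the remaining pairs.
3. If $\min_{\mathcal I}\hat\ell_t>\rho$, output $y_0$. We call this a *reset*.
4. Otherwise output $y_t$, where $t$ is the point of $\mathcal T$ nearest to $\rho+\max_{t'\in\mathcal I}(t'-2\hat\ell_{t'})$. Ties are rounded down.

Write $y_X(\omega)$ for the output. Unless there is a reset, its position is within $1$ of $\hat t$. Let $\Phi(\pi)$ be the mean of $y_X(\omega)$, viewed as a randomized policy, when the pairs of $\omega$ are sampled independently from $\pi$ with uniform contexts.

Step 4 sends a policy on the path forward, and a policy near the reset boundary backward. The backward motion prevents a mixture of advancing and resetting from being a fixed point.

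**Lemma 5.** *Suppose $\ell_{t_0}(\pi)\le2\rho$. With probability $1-o(1)$, uniformly in $X$, $\pi$ and $t_0$, every $y_t$ with $|t-t_0|>1/4$ agrees with strictly fewer of the first $H_1$ pairs than $y_{t_0}$ does.*

*Proof.* With probability $1-o(1)$, the policy $y_{t_0}$ disagrees with at most $3\rho H_1$ of these pairs. If $y_t$ does at least as well, then $y_t$ and $y_{t_0}$ differ on at most $6\rho H_1$ of the sampled contexts.

For $|t-t_0|\ge1$, this last event has probability at most

$$e^{H_1\operatorname{ent}(6\rho)}\big(1/|A|+o(1)\big)^{(1-6\rho)H_1}.$$

The sum over the at most $NH+1$ such $t$ is at most $e^{-\rho H+o(H)}$.

There are at most $2H$ values of $t$ with $1/4<|t-t_0|<1$. For each of them, the two policies differ at a random context with probability at least $1/8-o(1)$, while $6\rho\le0.06$. Hoeffding's inequality bounds the event by $e^{-\Omega(H)}$. ∎

**Lemma 6.** *Take any sequence of orderings and policies with $H\to\infty$. If $\operatorname{dist}(\pi,\Phi(\pi))\to0$, then $\ell_N(\pi)\to0$.*

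*Proof.* It suffices to find, in every subsequence, a further subsequence along which $\ell_N(\pi)\to0$. Write $\ell_t=\ell_t(\pi)$, and let $t_0$ minimize $\ell_t$. We may assume that $\ell_{t_0}\to\ell_*$ and that the reset probability tends to some $p_*$.

The pairs used in step 2 are independent of $\hat t$, and $|\mathcal I|\le H+1$. By Hoeffding's inequality, $\max_{\mathcal I}|\hat\ell_t-\ell_t|=o(1)$ with probability $1-o(1)$.

If $\ell_*>\rho$, then $p_*=1$. This gives $\ell_0\to0$, a contradiction. So $\ell_*\le\rho$, and Lemma 5 gives $|\hat t-t_0|\le1/4$ with probability $1-o(1)$.

Let $m=\max\{t-2\ell_t:|t-t_0|\le3/4\}$, and let $t^*$ attain this maximum. In this range, (6) and the triangle inequality give

$$t-2\ell_t\le t_0-|t-t_0|+2\rho+o(1).$$

The value at $t_0$ is at least $t_0-2\rho-o(1)$. Hence $|t^*-t_0|\le4\rho+o(1)$, and so $\ell_{t^*}\le5\rho+o(1)$.

It follows that, with probability $1-o(1)$, the set $\mathcal I$ contains $t_0$ and $t^*$ and lies within $3/4$ of $t_0$. The minimum in step 3 is then $\ell_*+o(1)$, and the maximum in step 4 is $m+o(1)$.

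Let $t_1$ be the point of $\mathcal T$ nearest to $m+\rho$. We have shown that $\Phi(\pi)$, and hence $\pi$, is within $o(1)$ of $(1-p_*)y_{t_1}+p_*y_0$. Since $\ell_t$ is affine, uniformly in $t$,

$$\ell_t=(1-p_*)\min\{|t-t_1|,1\}+p_*\min\{t,1\}+o(1).\tag{7}$$

*Case $\ell_*=\rho$.* Since $\ell_0\ge\rho-o(1)$, equation (7) shows that $t_1$ is bounded away from $0$. Therefore $t_1\le m+\rho+o(1)$. We claim that $m\le t_1-2\rho+o(1)$, which is a contradiction.

If $t^*\le t_1$, the claim follows from $\ell_{t^*}\ge\rho-o(1)$. Suppose that $t^*>t_1$, and recall that $\ell_{t^*}\le0.05+o(1)$.

- If $p_*\le1/2$, then (7) forces $t^*-t_1<1$. It then gives $\ell_{t^*}-\ell_{t_1}\ge(t^*-t_1)/2-o(1)$.
- If $p_*>1/2$, then (7) forces $t^*<1$. It then gives $\ell_{t^*}-\ell_{t_1}=t^*-t_1+o(1)$.

In both cases $m=t^*-2\ell_{t^*}\le t_1-2\ell_{t_1}+o(1)\le t_1-2\rho+o(1)$, as claimed.

*Case $\ell_*<\rho$.* Now $p_*=0$, and (7) gives $t_0=t_1+o(1)$ and $m=t_1+o(1)$. So $t_1$ is the point of $\mathcal T$ nearest to $t_1+\rho+o(1)$. This forces $t_1=N$ for large $H$, and then $\ell_N\to0$ by (7). ∎

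### A.5 Proof of Theorem 2

Use the policies $\pi_\theta(a|c)\propto e^{\theta_{c,a}}$, so that $d=d_1$, and take $R=\frac12\ln H$. On $\Theta$ we have $\pi_\theta(a|c)\ge1/(|A|H)$. For an ordering $X$, define the rule

$$g^X_{(c,a)}(\omega)=\frac{\mathbf 1\{y_X(\omega)(c)=a\}}{|C|}-\mathbf 1\{\omega_H=(c,a)\},$$

where $\omega_H$ is the last pair of $\omega$. Then $\bar g(\theta)=U/|C|$ with $U=\Phi(\pi_\theta)-\pi_\theta$.

**Step 1: every $\epsilon$-equilibrium reveals the last codeword.** Let $(\theta,v)$ be an $\epsilon$-equilibrium. By (3) and (4), each coordinate of $|C|v/\beta$ is within $7d_1^{-3/2}$ of the corresponding coordinate of $U$. With $\bar U_c=\sum_a\pi_\theta(a|c)U_{c,a}$, equation (4) gives

$$M_{c,a}(\theta,v)=\frac{q\beta}{|C|^2}\,\pi_\theta(a|c)\big(U_{c,a}-\bar U_c+\mathcal O(d_1^{-3/2})\big).$$

Fix $c$, and let $a^-$ and $a^+$ minimize and maximize $U_{c,\cdot}$. Suppose that $U_{c,a^-}\le-10/H$. Since $\Phi(\pi_\theta)\ge0$, this implies $\pi_\theta(a^-|c)\ge10/H$.

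The entries of $U_{c,\cdot}$ sum to zero, so $U_{c,a^+}\ge0$. Hence both $U_{c,a^+}-\bar U_c$ and $\bar U_c-U_{c,a^-}$ are at least $10/(|A|H^2)\ge10/d_1$. For large $H$ it follows that

$$M_{c,a^+}\ge\beta d_1^{-8}>\sqrt\epsilon,\qquad M_{c,a^-}\le-\beta d_1^{-8}<-\sqrt\epsilon .$$

The projected step has norm at most $\sqrt\epsilon\le1$. So $\theta_{c,a^+}\ge R-1$ and $\theta_{c,a^-}\le-R+1$. This gives $\pi_\theta(a^-|c)\le e^{2-2R}<10/H$, a contradiction.

Thus every entry of $U$ exceeds $-10/H$, and $\operatorname{dist}(\pi_\theta,\Phi(\pi_\theta))\le20|A|/H$. By Lemma 6, for large $H$ every $\epsilon$-equilibrium has $\ell_N(\pi_\theta)<1/4$. Two orderings with different last codewords have end policies at distance $1+o(1)$. Their sets of $\epsilon$-equilibria are therefore disjoint.

**Step 2: the last codeword cannot be learned.** Draw $X$ uniformly, and independently draw a uniform pair of integers $0\le i<j<N$. Exchange the last two segments of $X$:

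$$X'=(x_0,\dots,x_i,\ x_{j+1},\dots,x_N,\ x_{i+1},\dots,x_j),\qquad j'=i+N-j.$$

The map $(X,i,j)\mapsto(X',i,j')$ is an involution, so the two triples have the same law. The last codewords of $X$ and $X'$ differ.

Call a word *$X$-sensitive* if its position $\hat t$ under $X$ is within $3$ of $i$ or $j$. Call it *$X'$-sensitive* if its position under $X'$ is within $3$ of $i$ or $j'$. We claim that $g^X(\omega)=g^{X'}(\omega)$ whenever $\omega$ is neither.

The two paths consist of the same three pieces, joined by different links. For a word that is neither, step 1 of the decoder selects a point on these common pieces under both orderings. The selection rule depends only on the policies, so it selects the same point. Every endpoint of a piece, other than $y_0$, lies on a changed link of one of the two paths. So the selected point is more than $1$ away from all such endpoints. Steps 2–4 then see the same part of the path, up to an integer shift of $t$, and they output the same policy. This proves the claim.

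Let $g^\circ$ equal $g^{X'}$ on $X$-sensitive words and $g^X$ on all other words. It differs from $g^X$ only on $X$-sensitive words. By the claim, it differs from $g^{X'}$ only on $X'$-sensitive words.

Given $X$, the law $\mathbb P_{g^X}$ does not depend on $(i,j)$, and each word is $X$-sensitive with probability at most $14/N$. The same holds for $X'$ and $(i,j')$. For a learner with $T\le T_0$, apply Lemma 4(b) to the pairs $(g^X,g^\circ)$ and $(g^{X'},g^\circ)$. The triangle inequality and Jensen's inequality give

$$\mathbb E\,d_{TV}(\mathbb P_{g^X},\mathbb P_{g^{X'}})\le2\sqrt{14\,\zeta^2k^{2H}T_0/N}<0.24 .$$

Suppose the learner succeeds with probability at least $2/3$ on every MDP $(g^X,\psi)$. By Lemma 4(a), it succeeds with probability at least $0.65$ under every $\mathbb P_{g^X}$. By Step 1, the total variation distance above is then always at least $0.3$. This is a contradiction, and (5) completes the proof. ∎

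### A.6 Proof of Theorem 3

Keep the contexts and softmax parameters of Section A.5. Add two contexts $c_1,c_2$ and one parameter $\vartheta$. For two fixed actions $a_+$ and $a_-$, set

$$\pi(a_\pm|c_1)=\frac{1\pm\frac12\cos\vartheta}{|A|},\qquad\pi(a_\pm|c_2)=\frac{1\pm\frac12\sin\vartheta}{|A|}.$$

All other actions have probability $1/|A|$ in these two contexts. Assumption 4 holds with $B=2$.

Let $u_i=e_{(c_i,a_+)}-e_{(c_i,a_-)}$ for $i=1,2$, and define the rule

$$g^\emptyset(\omega)=\langle u_1,e_{\omega_H}\rangle u_2-\langle u_2,e_{\omega_H}\rangle u_1 .$$

Its mean is $(\cos\vartheta\,u_2-\sin\vartheta\,u_1)/d_1=2\partial_\vartheta\nu_\theta$, and $\|\partial_\vartheta\nu_\theta\|^2=1/(2d_1^2)$.

Fix one ordering of the code. The *winner* of a word is the $j\in\{0,\dots,N\}$ for which $y_j$ agrees with the most of its first $H_1$ pairs. Pairs with context $c_1$ or $c_2$ are ignored, and ties go to the smallest $j$. Let $p_j(\theta)$ be the probability that the winner is $j$. Let $g^j$ equal $-g^\emptyset$ on words with winner $j$, and $g^\emptyset$ on all other words. Since $\omega_H$ is independent of the winner,

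$$\bar g^j(\theta)=2(1-2p_j(\theta))\,\partial_\vartheta\nu_\theta .$$

This formula also covers $g^\emptyset$ if we put $p_\emptyset=0$.

Suppose that $\mathcal E(\theta,v)\le\epsilon$. By (3) and (4), the $\vartheta$-coordinate of $M(\theta,v)$ is

$$q\langle v,\partial_\vartheta\nu_\theta\rangle=\beta d_1^{-6}\big(1-2p_j(\theta)+\mathcal O(d_1^{-3})\big).$$

Its absolute value is at most $\sqrt\epsilon\le\beta d_1^{-9}$. Hence $p_j(\theta)=\frac12+o(1)$. This is impossible for $g^\emptyset$, which proves (a).

For (b), use the rules $g^0,\dots,g^N$. Set $\theta_{c,a}=R$ when $a=y_j(c)$, and $\theta_{c,a}=-R$ otherwise. The resulting policy is within $o(1)$ of $y_j$ on the original contexts. A word contains $c_1$ or $c_2$ with probability $\mathcal O(H^{-2})$, so Lemma 5 gives $p_j=1-o(1)$. The same choice for another codeword gives $p_j=o(1)$. By continuity, $p_j(\theta)=1/2$ for some $\theta\in\Theta$. At that point $\bar g^j=0$, and (4) gives $v^*(\theta)=0$ and $\mathcal E(\theta,0)=0$.

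Since $\sum_jp_j(\theta)=1$, for large $H$ any one output is correct for at most four values of $j$. Each query has exactly one winner. So for $T\le T_0$, Lemma 4(b) and Jensen's inequality give

$$\frac1{N+1}\sum_jd_{TV}(\mathbb P_{g^\emptyset},\mathbb P_{g^j})\le\sqrt{\zeta^2k^{2H}T_0/N}<0.04 .$$

The success probability, averaged over $j$ and $\psi$, is therefore at most $4/N+0.04+0.01<2/3$. Together with (5), this proves (b). ∎

### A.7 Proof of Theorem 4

For the upper bound, apply Theorem 1 with $\max\{\zeta,\sqrt\epsilon\}$ in place of $\zeta$. Here $D$ is polylogarithmic in $1/\epsilon$.

For the lower bound, fix $\iota>0$. If $\zeta^2/\epsilon\ge F_0$, apply Theorem 2, whose instances lie in the class once $\epsilon$ is small.

If $\zeta^2/\epsilon<F_0$, it is enough to show that $T^*=\Omega(1/\epsilon)$. Take $S=\{\pm1\}$ with $f_s=s$, uniform transitions, and $\pm1$ rewards with mean $ms$, where $m=\pm2\sqrt\epsilon$. Then $v^*=m$ and the critic is exact. An $\epsilon$-equilibrium reveals the sign of $m$, while each step contributes relative entropy $\mathcal O(\epsilon)$ between the two cases. Pinsker's inequality gives $T^*=\Omega(1/\epsilon)$. Since $\iota$ was arbitrary, the unconstrained statement follows.

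In the constrained setting, run steps 1 and 2 of Algorithm 1 for the reward and for each cost, on the same data. This estimates $G(\theta)$ at every grid point. The quantities $v^*$ and $M(\theta,v^*)$ are linear in the reward and are unchanged by adding a constant to it. So the same estimates determine them for every $\gamma$, with the error multiplied by at most $1+J\gamma_{\max}$.

Brouwer's theorem gives an exact equilibrium in $\Theta\times[0,\gamma_{\max}]^J$, and a grid search over this set succeeds as in the proof of Theorem 1. For the lower bound, set all costs to zero. The constrained error is then at least $\mathcal E_\Theta$. ∎
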